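# Unbounded Subdiffusive Heating of the Kawahara Equation by Two Fourier Modes, for Gaussian Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple the Kawahara equation on $\mathbb T$ to a Langevin heat bath whose friction and noise act only on $\sin x$ and $\cos x$. The initial datum is drawn from a finite-energy Gaussian measure with a power-law spectrum, which may have arbitrarily high Sobolev regularity. We prove that, almost surely, the energy tends to infinity along a set of times of density one and is $O(t^{2/7+\varepsilon})$. Moreover, the empirical law of the first two harmonics converges to the thermal one, and white noise dominates the long-time statistics on bounded sets of $H^{-0.51}$. The proof turns the Agrachev–Sarychev construction into a large deviation estimate.

*Keywords:* Kawahara equation, degenerate damping, heat bath, energy growth, geometric control theory.

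*MSC:* 35Q53, 60H15, 93B05.

## 1. Introduction

The forced Kawahara equation [17]
$$u_t-u_{xxxxx}+u_{xxx}+uu_x=\eta(t,x),\qquad x\in\mathbb T=\mathbb R/2\pi\mathbb Z,\tag{1.1}$$
models long capillary-gravity and plasma waves. We consider real functions of mean zero, $u=\sum_{k\in\mathbb Z^*}u_ke^{ikx}$, and put
$$\langle u,v\rangle=\sum u_k\bar v_k,\qquad \|u\|_s^2=\sum|k|^{2s}|u_k|^2,\qquad \|u\|=\|u\|_0.$$
The corresponding spaces are $H^s$ and $L^2=H^0$. The *energy* $\|u\|^2$ is conserved when $\eta=0$.

For a finite set $I=-I\subset\mathbb Z^*$, let $\mathcal H(I)$ be the span of $\sin kx$ and $\cos kx$, $k\in I$, and let $\Pi$ be the orthogonal projection onto it. We call $I$ a *generator* if it generates the group $\mathbb Z$. Ahamed and Mondal showed that a force in such a space can move all the modes of (1.1).

**Theorem A** ([2]). *Let $s\in\mathbb N$ and $T>0$. Equation (1.1) is approximately controllable in $H^s$, in time $T$, by $\mathcal H(I)$-valued controls exactly when $I$ is a generator.*

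Such a theorem raises the question of what a *typical* force in $\mathcal H(I)$ does over long times. This is the link between control theory and the ergodic theory of degenerate noise [1, 12, 15]. For dispersive equations, the known answers rely on a damping that acts on infinitely many degrees of freedom. The following result is representative.

**Theorem B** ([13]). *Consider $du+(u_{xxx}+uu_x+\gamma u)\,dt=f\,dt+dW$ on $\mathbb T$, with $\gamma>0$, smooth $f$ and a spatially smooth Wiener process $W$. The Sobolev norms of smooth solutions have moments bounded in time. A stationary measure exists, and it is unique if sufficiently many modes are forced.*

Exponential mixing has recently been obtained for KdV with localized noise [9], and for a locally damped Schrödinger equation with noise on two modes [8]. The weakly damped Kawahara equation has a global attractor [3].

Much less is known when the friction is as degenerate as the force. In finite dimension, Bedrossian and Liss [5] give conditions under which the nonlinearity returns enough energy to the damped modes for a stationary measure to exist. Wave equations with finite-dimensional baths were studied in [20], and thermostats for truncated KdV and Burgers equations in [4]. Energy growth under Markovian forcing is known for the linear Schrödinger equation [11].

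In this article, we let both the friction and the noise act in $\mathcal H(I)$:
$$du+(-u_{xxxxx}+u_{xxx}+uu_x+\gamma\Pi u)\,dt=\sqrt{2\gamma\vartheta}\,d\beta,\qquad u(0)=u_0.\tag{1.2}$$
Here $\gamma>0$, the temperature is $\vartheta>0$, and $\beta$ is a standard Brownian motion in $\mathcal H(I)$. The drift of the energy is $2\gamma(|I|\vartheta-\|\Pi u\|^2)$. This gives a linear upper bound on the mean energy, but does not decide whether the energy grows at all. To our knowledge, neither divergence of the energy nor a sublinear bound has appeared in the literature for a dispersive equation with such a bath.

**Definition 1.1.** *White noise* $\mu$ is the centered Gaussian measure under which $\langle u,\varphi\rangle$ has variance $\vartheta\|\varphi\|^2$. For $m>1/2$, $\nu_m$ is its image under $u_k\mapsto|k|^{-m}u_k$. The *empirical measure* of a solution is $\pi_T=\frac1T\int_0^T\delta_{u(t)}\,dt$.

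For every $s<m-\frac12$, the measure $\nu_m$ is carried by $H^s$ and charges all its balls. White noise is carried by $H^{-\sigma}$, where throughout
$$\sigma=0.51,$$
and $\mu(H^{-1/2})=0$. We also set $I_0=I$ and $I_{j+1}=(I_j\cup(I_j+I_j))\setminus\{0\}$.

**Theorem 1.1.** *Let $I\subset\mathbb Z^*$ be a finite symmetric generator, and let $\gamma,\vartheta>0$ and $m>1/2$. For $\nu_m$-almost every $u_0$, the solution of (1.2) almost surely has the following properties.*

*(i) For every $R$, $\pi_T\{y:\|y\|_{-1/2}\le R\}\to0$ as $T\to\infty$. In particular, the energy tends to infinity along a set of times of density one.*

*(ii) For every $\varepsilon>0$, $\|u(t)\|^2=O(t^{2/7+\varepsilon})$.*

*(iii) The marginal of $\pi_T$ on $\mathcal H(I_1)$ converges weakly to that of $\mu$.*

*(iv) For every weakly compact set $\mathcal K\subset H^{-\sigma}$, $\limsup_{T\to\infty}\pi_T(\mathcal K)\le\mu(\mathcal K)$.*

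**Remark 1.1.** One may take $I=\{\pm1\}$. Then (iii) says that the second harmonic, which is neither damped nor forced, acquires the temperature of the bath. No smallness and no bound on the solution is assumed, and $\nu_m$ is singular with respect to $\mu$.

**Remark 1.2.** By (iv), all finite-dimensional marginals of $\pi_T$ converge to those of $\mu$ along any sequence on which $\|\cdot\|_{-\sigma}$ is bounded in $\pi_T$-probability. We do not prove this boundedness, so thermalization outside $I_1$ remains conditional. We obtain no rate in (i), and we do not claim that $2/7$ is optimal.

Our use of large controls on short intervals follows the Agrachev–Sarychev method [1], in the form developed in [12, 19] and applied to (1.1) in [2]. Here it must work at the regularity of white noise, and it must keep track of the energy spent by the control. We also use modified energies as in [10], and a comparison with an almost invariant Gaussian measure in the spirit of [7, 21]. Transferring exponential estimates from equilibrium to other initial laws is a standard idea for particle systems [18].

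The proof of Theorem 1.1 compares two exponential rates. First, controllability shows that a density which the bath hardly changes must obey the Cameron–Martin formula on bounded sets. Consequently, at equilibrium, spending too large a fraction of $[0,T]$ in $\mathcal K$ costs a factor $e^{-cT}$. Second, up to time $T$, the frequencies above $N\approx T^{2/7}$ exchange little energy with the others. The initial law $\nu_m$ can therefore be compared with equilibrium at the price $\exp(N^{1+})$, which is much smaller than $e^{cT}$.

Section 2 states the analytic results. Section 3 contains the saturation argument, and Section 4 the proof of Theorem 1.1. In Section 5, we introduce a space of Bourgain type and prove the results of Section 2.

## 2. Well-posedness, Asymptotic Property and Almost Conservation

Dividing $u$ by $\sqrt\vartheta$, we may assume that $\vartheta=1$ in Definition 1.1, and write (1.2) as
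$$du=\big(Au+B(u,u)-\gamma\Pi u\big)dt+dW,\qquad A=\partial_x^5-\partial_x^3,\quad B(u,v)=-\tfrac{c_0}2(uv)_x,\tag{2.1}$$
where $c_0>0$ and $W=\sqrt{2\gamma}\,\beta$. The group $U_t=e^{tA}$ multiplies $u_k$ by $e^{i\omega(k)t}$, with $\omega(k)=k^5+k^3$.

Let $P_n$ be the projection onto the space $E_n$ of modes $|k|\le n$, and let $\mathbb B_R$ be the closed ball of radius $R$ in $H^{-\sigma}$. For $n\ge2\max I$, equation $(2.1)_n$ is obtained by replacing $B$ with $P_nB(P_n\cdot,P_n\cdot)$. The value $n=\infty$ means (2.1), and is omitted from the notation. Constants never depend on $n$.

We solve these equations pathwise. For a continuous $W:[0,1]\to\mathcal H(I)$ with $W(0)=0$, put $\xi_W(t)=\int_0^tU_{-s}\,dW(s)$, defined by integration by parts. Section 5.1 introduces a space $S$ of continuous $H^{-\sigma}$-valued paths and a Banach space $\mathscr W$ of driving paths. Lipschitz paths are dense in $\mathscr W$. Brownian motion belongs to $\mathscr W$ almost surely and charges all its balls. Solutions are sought with $U_{-t}u\in S$. For the much sharper theory of the unforced equation, see [16].

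**Proposition 2.1 (Well-posedness).** *Let $y\in H^{-\sigma}$, $W\in\mathscr W$ and $n\le\infty$. Equation $(2.1)_n$ has a unique maximal solution with $u(0)=y$, and it has the form*
$$\mathcal R^n_t(y,W)=U_t\big(y+G^n_t(y,W)\big),\qquad G^n\in C_tH^\sigma.$$
*Suppose that $R\ge1$, $\|W\|_{\mathscr W}\le R$ and $u(s)\in\mathbb B_R$. Then the solution exists for all $t\in[0,1]$ with $|t-s|\le cR^{-100}$, and for these times*
$$\|G^n_t-G^n_s-\xi_W(t)+\xi_W(s)\|_\sigma\le CR^2|t-s|^{0.01}.\tag{2.2}$$
*If $y\in L^2$, the solution exists on $[0,1]$.*

**Proposition 2.2 (Stability).** *Suppose that $\|W\|_{\mathscr W}\le R$ and that $\mathcal R_s(y,W)\in\mathbb B_R$ for $0\le s\le t\le1$. If*
$$\varrho=\|y'-y\|_{-\sigma}+\|W'-W\|_{\mathscr W}+n^{-0.01}$$
*is small in terms of $R$, then $\sup_{s\le t}\|G^n_s(y',W')-G_s(y,W)\|_\sigma\le C(R)\varrho$.*

Restarting at integer times, we obtain global solutions for $y\in L^2$. They satisfy
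$$\mathcal R^n_t(P_ny,W)\to\mathcal R_t(y,W)\quad\text{in }L^2,\text{ locally uniformly in }t.\tag{2.3}$$

A *move* is a finite composition of maps $\mathcal R_s(\cdot,W)$ with $W$ Lipschitz, and of translations $\mathsf T_b:y\mapsto y+b$ by trigonometric polynomials. Its *duration* $t$ is the sum of the times $s$. It is *controlled* if it uses no translations. It is *admissible on $\mathbb B_R$* if, for data in $\mathbb B_R$, all the solutions involved exist and stay in one bounded set.

A move has the form $g(y)=U_t(y+G(y))$ with $G(y)\in H^\sigma$. Although $y$ may have infinite energy, any map of this form has a finite energy gain
$$Q_g(y)=\lim_{n\to\infty}\tfrac12\big(\|P_ng(y)\|^2-\|P_ny\|^2\big)=\langle y,G(y)\rangle+\tfrac12\|G(y)\|^2.\tag{2.4}$$
The gain is additive under composition. For $\mathsf T_b$ it equals $q_b(y)=\langle y,b\rangle+\frac12\|b\|^2$.

We write $g_j\rightsquigarrow b$ if the durations $t_j$ tend to zero and, for each $R$, the moves are eventually admissible on $\mathbb B_R$ and
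$$\sup_{y\in\mathbb B_R}\Big(\|g_j(y)-U_{t_j}y-b\|_{-\sigma}+|Q_{g_j}(y)-q_b(y)|\Big)\to0.$$
The next result is the counterpart, for rough data and with the energy gain, of the asymptotic property in [2].

**Proposition 2.3 (Asymptotic property).** *As $\delta\to0^+$, the following hold.*

*(a) If $b\in\mathcal H(I)$ and $W_\delta(t)=\min(t/\delta,1)\,b$, then $\mathcal R_\delta(\cdot,W_\delta)\rightsquigarrow b$.*

*(b) If $\zeta$ is a trigonometric polynomial and $\lambda=\delta^{-1/2}$, then*
$$g^\delta:=\mathsf T_{-\lambda\zeta}\circ\mathcal R_\delta(\cdot,0)\circ\mathsf T_{\lambda\zeta}\rightsquigarrow B(\zeta,\zeta).$$

On $E_n$, the vector field $Au+P_nB(u,u)$ preserves both the energy and Lebesgue measure. Hence the marginal $\mu_n$ of $\mu$ on $E_n$ is stationary for $(2.1)_n$. We denote the Markov semigroup on $L^2(\mu_n)$ by $\mathcal P^n_t$. For fixed $W$, the map $g=\mathcal R^n_t(\cdot,W)$ is a diffeomorphism of $E_n$ with Jacobian $e^{-\gamma|I|t}$. Therefore
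$$\int F(g(y))\,e^{-Q_g(y)}\,d\mu_n(y)=e^{\gamma|I|t}\int F\,d\mu_n\qquad(F\ge0).\tag{2.5}$$

Finally, fix $0<\kappa<\min(m-\frac12,\frac1{25})$ and put $\ell=2m(1+\kappa)/\kappa$. For large $N$ and $|k|\ge1$, define
$$w(k)=\min\big\{|k|^{2m},\max(1,|k|/N)^\ell\big\},\qquad \tilde w(k)=w(k)\min(1,N/|k|)^{1+2\kappa}.$$
Both weights are nondecreasing in $|k|$ and equal $1$ for $|k|\le N$. Moreover, $w(k)=|k|^{2m}$ for $|k|\ge N^{1+\kappa}$. Set
$$\mathcal V_a(u)=\tfrac12\sum(a(k)-1)|u_k|^2,\qquad \mathcal N(u)=\|u\|^2+2\mathcal V_{\tilde w}(u),\qquad \Lambda=N^{1+2\kappa}.$$

**Proposition 2.4 (Almost conservation).** *Let $u$ solve $(2.1)_n$ in $E_n$, with Brownian $W$ and an independent initial datum. Let $\tau=\inf\{t:\mathcal N(u(t))\ge\Lambda\}$ and $T=N^{7/2-6\kappa}$. For $a\in\{w,\tilde w\}$ and large $N$,*
$$\mathbb P\Big(\sup_{t\le\tau\wedge T}|\mathcal V_a(u(t))-\mathcal V_a(u(0))|>N\Big)\le e^{-N^2}.$$

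## 3. Some Algebraic Results

**Lemma 3.1.** *If $I$ is a generator, then for every trigonometric polynomial $b$ of mean zero there are controlled moves $g_j\rightsquigarrow b$.*

*Proof.* We first note that, for arbitrary moves,
$$g_j\rightsquigarrow b,\quad g'_j\rightsquigarrow b'\quad\Longrightarrow\quad g'_j\circ g_j\rightsquigarrow b+b'.\tag{3.1}$$
Indeed, $U_t$ is an isometry, $U_tb\to b$, and $\langle U_ty-y,b'\rangle\to0$ uniformly on balls. Also, $q_b(y)+q_{b'}(y+b)=q_{b+b'}(y)$. Thus the set $\mathcal A$ of those $b$ for which the conclusion holds is closed under addition. It contains $\mathcal H(I)$ by Proposition 2.3(a).

Suppose that $\mathbb R\zeta\subset\mathcal A$. For fixed $\delta$ and $\lambda=\delta^{-1/2}$, take controlled moves $g_j^\pm\rightsquigarrow\pm\lambda\zeta$. Then
$$g^-_j\circ\mathcal R_\delta(\cdot,0)\circ g^+_j=(g_j^-\circ\mathsf T_{\lambda\zeta})\circ g^\delta\circ(\mathsf T_{-\lambda\zeta}\circ g_j^+).$$
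By (3.1), both outer factors $\rightsquigarrow0$ as $j\to\infty$. Choose $j=j(\delta)$ so that their durations, and their errors on $\mathbb B_{1/\delta}$, are at most $\delta$. The left side is controlled, so Proposition 2.3(b) and (3.1) give $B(\zeta,\zeta)\in\mathcal A$.

Now assume that $\mathcal H(I_j)\subset\mathcal A$, and let $\zeta\in\mathcal H(I_j)$. The shifts $\zeta_p=\zeta(\cdot+2\pi p/M)$ also belong to $\mathcal H(I_j)$. Since $B(\zeta,\zeta)$ has mean zero, $\sum_{p=0}^{M-1}B(\zeta_p,\zeta_p)=0$ for large $M$. Hence $-B(\zeta,\zeta)\in\mathcal A$ as well. By polarization, $\mathcal A$ contains the span of $B(\mathcal H(I_j),\mathcal H(I_j))$. The identity
$$B(e^{ikx},e^{ilx})=-\tfrac{ic_0}2(k+l)e^{i(k+l)x}\tag{3.2}$$
shows that this span and $\mathcal H(I_j)$ together span $\mathcal H(I_{j+1})$. Finally, $\{0\}\cup\bigcup_jI_j$ is a subgroup containing $I$, so it is $\mathbb Z$. ∎

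A function is *cylindrical* if it depends on finitely many Fourier coefficients.

**Lemma 3.2.** *Let $\rho$ be a finite measure on $H^{-\sigma}$ such that*
$$\int F(y+b)e^{-q_b(y)}\,d\rho\le\int F\,d\rho\tag{3.3}$$
*for all trigonometric polynomials $b$ and all bounded Lipschitz cylindrical $F\ge0$. Then $\rho$ is a multiple of $\mu$.*

*Proof.* Let $c$ be the mass of $\rho$. Taking $F=1$ gives $\int e^{-q_b}d\rho\le c$. Next, apply (3.3) with $-b$ and $F=\min(e^{-q_b},j)$, and let $j\to\infty$. Since $q_b(y-b)+q_{-b}(y)=0$, we get the opposite inequality. Thus $\int e^{-\langle y,b\rangle}d\rho=c\,e^{\|b\|^2/2}$ for all $b$, which identifies all the marginals of $\rho$. ∎

## 4. Energy Growth and Thermalization

Controllability enters only through the following inequality, whose proof closes this section. Norms of $\phi$ are taken in $L^2(\mu_n)$, and the star denotes the adjoint.

**Proposition 4.1.** *Let $I$ be a generator, let $\mathcal K\subset H^{-\sigma}$ be weakly compact, and let $\varepsilon>0$. There is $C_*$ such that, for all sufficiently large $n$ and all $\phi\in L^2(\mu_n)$,*
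$$\int_{\mathcal K}\phi^2d\mu_n\le(\mu(\mathcal K)+\varepsilon)\|\phi\|^2+C_*\big(\|\phi\|^2-\|\mathcal P_1^{n*}\phi\|^2\big).\tag{4.1}$$

**Proof of Theorem 1.1.** Let $T$ be a large integer, and define $N$ by $T=N^{7/2-6\kappa}$. In Steps 1–3, $u$ solves $(2.1)_n$ in $E_n$. The symbol $\mathbb P$ refers to the initial datum $P_nu_0$ with $u_0\sim\nu_m$, and $\mathbb E_\mu$ refers to the initial law $\mu_n$.

**Step 1: Comparison with equilibrium.** Let $\mu'$ be the centered Gaussian measure on $E_n$ with variances $1/w(k)$. Then $\mu'=h^2\mu_n$, where $h$ is proportional to $e^{-\mathcal V_w/2}$ and $\|h\|_{L^2(\mu_n)}=1$.

We have $w(k)\le|k|^{2m}$, with equality for $|k|\ge N^{1+\kappa}$. So the density of the initial law with respect to $\mu'$ is at most
$$\prod_k\big(|k|^{2m}/w(k)\big)^{1/2}\le e^\Theta,\qquad \Theta=CN^{1+\kappa}\log N.$$
Thus, for every set $\mathcal E$ of paths,
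$$\mathbb P(\mathcal E)\le e^\Theta\,\mathbb E_\mu\big[h(u(0))^2\mathbf 1_{\mathcal E}\big].\tag{4.2}$$
Moreover, $\tilde w\le w$ and $\sum_k\tilde w(k)/w(k)\le CN$. This gives $\int e^{\mathcal N/4}d\mu'\le e^{CN}$, and so
$$\mu'(\mathcal N\ge\Lambda/2)\le e^{CN-\Lambda/8}.\tag{4.3}$$

Let $\mathcal G$ be the event on which both of the following hold:

- $\mathcal V_w$ and $\mathcal V_{\tilde w}$ stay within $N$ of their initial values up to time $\tau\wedge T$;
- $\|u(t\wedge\tau)\|^2\le\|u(j\wedge\tau)\|^2+\Lambda/4$ for all integers $0\le j<T$ and all $t\in[j,j+1]$.

Before $\tau$, the drift of $\|u\|^2$ is at most $2\gamma|I|$, and its quadratic variation per unit time is at most $8\gamma\Lambda$. The exponential martingale inequality and Proposition 2.4 give $\mathbb P(\mathcal G^c)\le e^{-c\Lambda}$.

On $\mathcal G\cap\{\tau\le T\}$, take an integer $j<T$ with $j\le\tau\le j+1$. Then
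$$\mathcal N(u(j))\ge\Lambda-\Lambda/4-4N\ge\Lambda/2,\qquad h(u(0))^2\le e^Nh(u(j))^2.$$
By (4.2) and the stationarity of $\mu_n$,
$$\mathbb P(\mathcal G,\ \tau\le T)\le Te^{\Theta+N}\mu'(\mathcal N\ge\Lambda/2).$$
Since $\Theta=o(\Lambda)$, (4.3) yields
$$\mathbb P\big(\mathcal G^c\cup\{\tau\le T\}\big)\le e^{-c\Lambda},\qquad\text{so}\qquad \mathbb P\Big(\sup_{t\le T}\|u(t)\|^2>\Lambda\Big)\le e^{-c\Lambda}.\tag{4.4}$$

On $\mathcal G\cap\{\tau>T\}$ we have $h(u(0))\le e^{N/2}h(u(T))$. Therefore, for any functional $Z$ of the path on $[0,T]$ and any $\lambda>0$,
$$\mathbb P(Z\ge r)\le e^{-c\Lambda}+e^{2\Theta-\lambda r}\,\mathbb E_\mu\big[h(u(0))\,e^{\lambda Z}\,h(u(T))\big].\tag{4.5}$$

**Step 2: Time spent in a weakly compact set.** Put $p=\mu(\mathcal K)+\varepsilon$, and let $M$ be multiplication by $e^{\lambda\mathbf 1_{\mathcal K}}$. Choose $\lambda>0$ with $C_*(1-e^{-2\lambda})\le1$. Applying (4.1) to $M\phi$, we obtain
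$$\|M\phi\|^2-\|\phi\|^2=(1-e^{-2\lambda})\int_{\mathcal K}(M\phi)^2d\mu_n\le p(e^{2\lambda}-1)\|\phi\|^2+\|M\phi\|^2-\|\mathcal P_1^{n*}M\phi\|^2.$$
After decreasing $\lambda$, independently of $n$ and $T$, this gives
$$\|M\mathcal P^n_1\|=\|\mathcal P_1^{n*}M\|\le\big(1+p(e^{2\lambda}-1)\big)^{1/2}\le e^{\lambda(p+\varepsilon)}.$$

Let $Z=T\pi_T(\mathcal K)=\int_0^1\sum_{j=0}^{T-1}\mathbf 1_{\mathcal K}(u(j+s))\,ds$. By Jensen's inequality and the Markov property, the expectation in (4.5) is at most
$$\int_0^1\big\langle h,\mathcal P^n_s(M\mathcal P_1^n)^{T-1}M\mathcal P^n_{1-s}h\big\rangle_{L^2(\mu_n)}\,ds\le e^{\lambda+\lambda(p+\varepsilon)T}.$$
Since $\Theta=o(T)$, we conclude that, for large $T$ and $n$,
$$\mathbb P\big(\pi_T(\mathcal K)\ge\mu(\mathcal K)+3\varepsilon\big)\le e^{-cN}.\tag{4.6}$$

**Step 3: The modes in $I_1$.** Define $D_bF=\partial_bF-\langle u,b\rangle F$. Thus $-D_b$ is the adjoint of $\partial_b$ in $L^2(\mu_n)$. Let $F$ be a smooth function of the modes in $I_1$, bounded together with all its derivatives. We claim that, for large $T$,
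$$\mathbb P\Big(\Big|\int D_bF\,d\pi_T\Big|>\varepsilon\Big)\le e^{-cN}\tag{4.7}$$
in each of two cases:

- $b\in\mathcal H(I)$;
- $b\in\mathcal H(I_1)$, and $F$ vanishes when $\|\Pi u\|$ is large.

Let $X$ denote differentiation along $Au+P_nB(u,u)$, and let $(e_i)$ be an orthonormal basis of $\mathcal H(I)$. The generator of the process is $L=X+\gamma\sum_iD_{e_i}\partial_{e_i}$. In both cases,
$$D_bF=LF_0+\sum_iD_{e_i}F_i,\qquad |F_0|+\|\nabla F_0\|\le C,\quad |F_i|\le C(1+\|u\|^2).\tag{4.8}$$
This is immediate in the first case. In the second, by (3.2) and linearity, it remains to treat $b=2B(e,e')$ with $e,e'\in\mathcal H(I)$. We compute
$$Y:=[D_e,X]=\partial_{Ae+2P_nB(e,u)}+\langle Au+B(u,u),e\rangle,\qquad [D_{e'},Y]=D_b.$$
The last identity uses $A^*=-A$ and the polarization of $\langle B(u,u),u\rangle=0$. Consequently,
$$D_bF=D_{e'}(YF)-D_e(XD_{e'}F)+X(D_eD_{e'}F).$$
This gives (4.8) with $F_0=D_eD_{e'}F$, because each fixed Fourier coefficient of $B(u,u)$ is $O(\|u\|^2)$.

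Take $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near $[0,1]$. Put $\tilde F_i=\chi(\|u\|^2/\Lambda)F_i$ and $V=\sum_iD_{e_i}\tilde F_i$. The Feynman–Kac evolution $\phi_t=e^{t(L\pm\lambda V)}\phi_0$ satisfies
$$\frac12\frac d{dt}\|\phi_t\|^2=-\gamma\sum_i\|\partial_{e_i}\phi_t\|^2\mp2\lambda\sum_i\int\tilde F_i\,\phi_t\,\partial_{e_i}\phi_t\,d\mu_n\le C\lambda^2\Lambda^2\|\phi_t\|^2.$$
To justify the integrations by parts, it suffices to take $\phi_0\in C_c^\infty(E_n)$. The process $\sqrt{1+\|u\|^2}$ has drift bounded above and bounded diffusion coefficient. Differentiating the flow then shows that the derivatives of $\phi_t$ grow at most exponentially in $\|u\|$.

We apply (4.5) with $Z=\pm\int_0^TV(u)\,dt$ and $\lambda=c\varepsilon/\Lambda^2$. This gives
$$\mathbb P\Big(\Big|\int V\,d\pi_T\Big|\ge\frac\varepsilon2\Big)\le2e^{-c\Lambda}+2e^{2\Theta-c\varepsilon^2T/\Lambda^2}.$$
Here $T/\Lambda^2=N^{3/2-10\kappa}\gg\Theta$, since $\kappa<1/25$. On $\{\tau>T\}$, we have $D_bF=LF_0+V$ along the path. By Itô's formula, $\int_0^TLF_0\,dt$ is a bounded term plus a martingale with quadratic variation at most $CT$. This proves (4.7).

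**Step 4: Conclusion.** Let $n\to\infty$ with $T$ fixed. By (2.3) and Fatou's lemma, (4.7) and the second estimate in (4.4) hold for the solution of (2.1). So does (4.6), with $4\varepsilon$ in place of $3\varepsilon$. For this, apply (4.6) to the weakly compact set $\mathcal K+\mathbb B_r$, whose measure decreases to $\mu(\mathcal K)$ as $r\to0$.

As $N\ge T^{2/7}$, all these bounds are summable over integers $T$, and the Borel–Cantelli lemma applies. Letting $\kappa$ run through a sequence tending to zero, we obtain (ii).

We also obtain (iv) for each fixed $\mathcal K$, and hence simultaneously for all finite unions of sets $\{y\in\mathbb B_R:\|P_My-z\|\le r\}$ with rational parameters. These sets form a neighbourhood basis for the weak topology of $\mathbb B_R$. Compactness and outer regularity then give (iv) for all $\mathcal K$. Balls of $H^{-1/2}$ are weakly compact in $H^{-\sigma}$ and $\mu$-null, so (i) follows.

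For (iii), we know that $\int D_bF\,d\pi_T\to0$ along the integers, almost surely, for any countable family of pairs $(b,F)$ allowed in (4.7). Taking $F=\tanh\langle u,b\rangle$ with $b\in\mathcal H(I)$ shows that the marginals on $\mathcal H(I)$ are tight. Next take $F=\chi_r(\Pi u)\tanh\langle u,b\rangle$ with $b\in\mathcal H(I_1)$, where $\chi_r\ge0$ is a cutoff equal to $1$ on the ball of radius $r$. This bounds the first moments on $\{\|\Pi u\|\le r\}$, so the marginals on $\mathcal H(I_1)$ are tight.

Every limit $\pi$ satisfies $\int D_bF\,d\pi=0$ for all $F\in C_c^\infty(\mathcal H(I_1))$. Thus $e^{\|y\|^2/2}\pi$ has zero distributional gradient, and $\pi$ is the standard Gaussian measure. Fubini's theorem gives all four assertions for almost every $u_0$. ∎

**Proof of Proposition 4.1.** Suppose that the conclusion fails. Then there are $n_j\to\infty$ and unit vectors $\phi_j\in L^2(\mu_{n_j})$ such that the probability measures $\rho_j=\phi_j^2\mu_{n_j}$ satisfy
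$$\rho_j(\mathcal K)\ge\mu(\mathcal K)+\varepsilon,\qquad \|\mathcal P_1^{n_j*}\phi_j\|\to1.$$

Each ball $\mathbb B_R$ is compact and metrizable in the weak topology. Passing to a subsequence, we may assume that $\rho_j|_{\mathbb B_R}$ converges to a measure $\rho^R$ for every integer $R$. These measures increase to a measure $\rho$ of mass at most one. We shall prove that $\rho$ satisfies (3.3). Lemma 3.2 then gives $\rho\le\mu$. Hence $\limsup\rho_j(\mathcal K)\le\rho(\mathcal K)\le\mu(\mathcal K)$, a contradiction.

For fixed $t\in(0,1]$, write $\psi_j=\mathcal P_t^{n_j*}\phi_j$, $g_W=\mathcal R_t^{n_j}(\cdot,W)$ and $Q_W=Q_{g_W}$. Stationarity gives
$$\mathbb E\int|\phi_j-\psi_j\circ g_W|^2\,d\mu_{n_j}=1-\|\psi_j\|^2\to0.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\,\Delta_j(W)\to0,\qquad\text{where }\Delta_j(W)=\int|\phi_j^2-\psi_j^2\circ g_W|\,d\mu_{n_j}.\tag{4.9}$$

Fix $b$ and $F$ as in (3.3), an integer $R\ge1$, and $\theta>0$. Put $R'=R+\|b\|_{-\sigma}+1$. We can choose $t$ and two balls $\mathcal O,\mathcal O'\subset\mathscr W$ such that, for large $j$ and $y\in E_{n_j}$, the following hold.

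(a) If $W\in\mathcal O$ and $y\in\mathbb B_R$, then $g_W(y)\in\mathbb B_{R'}$ and
$$\big|F(g_W(y))e^{-Q_W(y)}-F(y+b)e^{-q_b(y)}\big|\le\theta.$$

(b) If $W'\in\mathcal O'$ and $g_{W'}(y)\in\mathbb B_{R'}$, then $y\in\mathbb B_{R'+1}$ and
$$\big|F(g_{W'}(y))e^{-Q_{W'}(y)}-F(y)\big|\le\theta.$$

Indeed, (b) holds for every small $t$ and a small ball $\mathcal O'$ centered at zero. This follows from (2.2), applied backwards from time $t$, and from (2.4). For (a), take a controlled move from Lemma 3.1 with sufficiently small duration $t$, and let $\mathcal O$ be a small ball around its control. Then use Proposition 2.2 and (2.4). In both cases we use that $F\circ U_t\to F$ uniformly on balls, since $F$ is cylindrical.

By (2.5), the integral
$$\int(\mathbf 1_{\mathbb B_{R'}}F\psi_j^2)(g_W(y))\,e^{-Q_W(y)}\,d\mu_{n_j}(y)$$
does not depend on $W$. We bound it below using (a) and above using (b), and obtain
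$$\int_{\mathbb B_R}F(y+b)e^{-q_b(y)}d\rho_j\le\int_{\mathbb B_{R'+1}}F\,d\rho_j+2\theta+C\big(\Delta_j(W)+\Delta_j(W')\big).$$
Average this over $W\in\mathcal O$ and $W'\in\mathcal O'$. Both balls have positive probability and do not depend on $j$, so the last term tends to zero by (4.9). Letting $j\to\infty$, then $\theta\to0$, and then $R\to\infty$ gives (3.3). ∎

## 5. Proof of Propositions 2.1–2.4

### 5.1. A Space of Bourgain Type and Its Properties

We use a variant of the Fourier restriction norms of [6, 14], adapted to Brownian paths. For an interval $J$ with $|J|\le1$, a continuous $f:J\to\mathbb C$ and $j\in\mathbb Z$, set
$$f^*(j)=\sup_{J'\subset J}\Big|\int_{J'}e^{-ijt}f(t)\,dt\Big|,$$
where $J'$ ranges over subintervals. With $\langle j\rangle=1+|j|$, define
$$[f]=\sup_J|f|+\sum_j\langle j\rangle^{-0.001}f^*(j)+\sup_j\langle j\rangle^{0.62}f^*(j),\qquad \|v\|_{S(J)}^2=\sum_k|k|^{-2\sigma}[v_k]^2.$$
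The space $S(J)$ is complete and embeds in $C(J;H^{-\sigma})$. Its norm is monotone in $J$, subadditive over adjacent intervals, and invariant under time shifts. Integration by parts gives
$$[f]\le C\big(\sup|f|+\operatorname{Var}f\big).\tag{5.1}$$
We let $\mathscr W$ be the closure of the Lipschitz paths for the norm $\|W\|_{\mathscr W}=\|\xi_W\|_{S([0,1])}$. By (5.1), it is separable and $\|W\|_{\mathscr W}\le C\operatorname{Var}W$.

**Lemma 5.1.** *Brownian motion belongs to $\mathscr W$ almost surely, and every ball of $\mathscr W$ has positive probability.*

*Proof.* The map $W\mapsto\xi_W$ preserves Wiener measure and is a bijection on Lipschitz paths. Let $f$ be a Fourier coefficient of $\xi_W$. Integration by parts and Doob's inequality give $(\mathbb Ef^*(j)^4)^{1/4}\le C\langle j\rangle^{-1}$.

The dyadic piecewise linear interpolations $f_p$ are conditional expectations of $f$. By Jensen's inequality, $(f-f_p)^*(j)$ obeys the same bound, and it tends to zero in $L^4$ for each $j$. Bounding the supremum over $j$ by the $\ell^4$ norm and using dominated convergence, we get $\mathbb E\,[f-f_p]\to0$. This proves the first assertion.

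The interpolated path is a centered finite-dimensional Gaussian vector, independent of the remainder. Hence every ball centered at zero has positive probability. The Cameron–Martin theorem extends this to Lipschitz centers, which are dense. ∎

For $k=k_1+k_2$, with all three integers nonzero, let $K$ and $K_0$ be the largest and smallest of $|k|,|k_1|,|k_2|$. Then
$$\Omega:=\omega(k)-\omega(k_1)-\omega(k_2)=kk_1k_2\big(5(k_1^2+k_1k_2+k_2^2)+3\big),\qquad|\Omega|\ge cK^4K_0.\tag{5.2}$$
Given $s\in J$, define
$$\mathcal B_n(v,v')_k(t)=-\frac{ic_0k}2\sum_{k_1+k_2=k,\ K\le n}\int_s^te^{-i\Omega r}v_{k_1}(r)v'_{k_2}(r)\,dr.$$

**Lemma 5.2.** *The following estimates hold, with $S=S(J)$.*

*(1) $\|\mathcal B_n(v,v')\|_S+\sup_J\|\mathcal B_n(v,v')\|_\sigma\le C|J|^{0.01}\|v\|_S\|v'\|_S$. The same bound holds for $\mathcal B_\infty-\mathcal B_n$ with an additional factor $n^{-0.01}$.*

*(2) If $v=P_Mv$, then $\|\mathcal B_n(v,v')\|_S\le C(M)|J|^{0.55}\|v\|_S\|v'\|_S$.*

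*(3) If $\zeta$ is a trigonometric polynomial, $n<\infty$ and $z=P_nU_tv$, then*
$$\Big|\int_J\langle B(z,z),\zeta\rangle\,dt\Big|\le C(\zeta)|J|^{0.55}\|v\|_S^2.$$

*Proof.* Parseval's identity gives $(fg)^*(j)\le\sum_lf^*(l)g^*(j-l)$. Use the summed part of the norm for the smaller of $|l|$ and $|j-l|$, and the supremum for the larger. This yields $(fg)^*(j)\le C\langle j\rangle^{-0.619}[f][g]$. Interpolating with the trivial bound $|J|[f][g]$, we obtain
$$(fg)^*(j)\le C[f][g]\min\big\{|J|^{0.01}\langle j\rangle^{-0.61},\ |J|^{0.55}\langle j\rangle^{-0.27}\big\}.\tag{5.3}$$

Next, if $G(t)=\int_s^tF$, then $\sup|G|\le F^*(0)$ and $G^*(j)\le C\langle j\rangle^{-1}(F^*(0)+F^*(j))$. Therefore
$$[G]\le C\sum_j\langle j\rangle^{-1.001}F^*(j)+C\sup_j\langle j\rangle^{-0.38}F^*(j).\tag{5.4}$$
For $0<p<1$, distinguishing whether $|j+\Omega|\ge|\Omega|/2$ gives
$$\sum_j\frac{\langle j\rangle^{-1.001}}{\langle j+\Omega\rangle^{p}}\le\frac C{|\Omega|^p},\qquad \frac{\langle j\rangle^{-0.38}}{\langle j+\Omega\rangle^{p}}\le\frac C{|\Omega|^p}+\frac{C|\Omega|^{-0.38}}{\langle j+\Omega\rangle^{p}}.\tag{5.5}$$

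For fixed $k\ne0$, $\Omega$ is a polynomial of degree four in $k_1$ with integer values. So $\sum_{k_1}\langle j+\Omega\rangle^{-1.22}\le C$, uniformly in $j$ and $k$. Combining (5.3)–(5.5) for $p=0.61$ with the Cauchy–Schwarz inequality, we find
$$[\mathcal B_n(v,v')_k]\le C|J|^{0.01}|k|\bigg\{\sum_{k_1}\frac{[v_{k_1}][v'_{k_2}]}{|\Omega|^{0.61}}+\Big(\sum_{k_1}\frac{[v_{k_1}]^2[v'_{k_2}]^2}{|\Omega|^{0.76}}\Big)^{1/2}\bigg\}.$$
The first term alone bounds $\sup_J|\mathcal B_n(v,v')_k|$. By (5.2),
$$\frac{|k|^{1+\sigma}|k_1k_2|^\sigma}{|\Omega|^{0.61}}\le CK^{-0.42}K_0^{-0.1}\le CK^{-0.01}K_0^{-0.51},\qquad \frac{|k|^{1-\sigma}|k_1k_2|^\sigma}{|\Omega|^{0.38}}\le CK^{-0.01}.$$
Since $|k|^{-0.51}\in\ell^2$, duality and Young's inequality bound the first term in $H^\sigma$. Squaring and summing bounds the second in $H^{-\sigma}$. The factor $K^{-0.01}$ shows that $\mathcal B_n$ converges at the stated rate. This proves (1).

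For (2), use the second bound in (5.3), and (5.5) with $p=0.27$. Each term is then at most $C|J|^{0.55}|k||\Omega|^{-0.27}[v_{k_1}][v'_{k_2}]$. We have $|k|\le C|\Omega|^{0.27}$, there are at most $2M$ values of $k_1$, and $|k_2|\le(M+1)|k|$. The estimate follows.

For (3), $k$ is bounded and the time frequency is $\omega(k)-\Omega$, with $\langle\omega(k)-\Omega\rangle\ge c(\zeta)K^4$. Since $|k_1k_2|^\sigma K^{-1.08}\le1$, (5.3) and the Cauchy–Schwarz inequality finish the proof. ∎

### 5.2. Proof of Propositions 2.1 and 2.2

For $v=U_{-t}u$, the equation on an interval $J\ni s$ is
$$v(t)=v(s)+\xi_W(t)-\xi_W(s)+\mathcal B_n(v,v)(t)-\gamma\int_s^t\Pi v.\tag{5.6}$$
By (5.1), the first three terms have norm at most $C_0R$ in $S(J)$, and the last has norm at most $C|J|\|v\|_S$. By Lemma 5.2(1), the right side is a contraction on the ball of radius $2C_0R$ when $|J|\le2cR^{-100}$. The $H^\sigma$ estimate of that lemma gives (2.2). Uniqueness without a restriction on size follows by subdividing $J$. Local solutions can be glued, and a solution continues as long as it is bounded in $H^{-\sigma}$.

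On such an interval, subtract the equations for two solutions $v$ and $v'$, with parameters $(\infty,W)$ and $(n,W')$. We get
$$\|v'-v\|_{S(J)}\le C(R)\big(\|v'(s)-v(s)\|_{-\sigma}+\|W'-W\|_{\mathscr W}+n^{-0.01}\big).$$
By Lemma 5.2(1), the difference of the increments $v'(t)-v'(s)$ and $v(t)-v(s)$ obeys the same bound in $H^\sigma$. Iterating over $O(R^{100})$ intervals proves Proposition 2.2.

Finally, let $y\in L^2$ and $n<\infty$. The function $z=P_nu-U_t\xi_W$ satisfies
$$\Big|\frac d{dt}\|z\|^2\Big|\le C(1+\|z\|^2),$$
with $C$ depending only on $\sup\|\xi_W\|$. This follows from $\langle B(z,z),z\rangle=0$ and one integration by parts. Thus the Galerkin solutions exist in both time directions and are bounded in $L^2$, uniformly in $n$. By Proposition 2.2, the solution of (2.1) has the same bound on its interval of existence, which is therefore $[0,1]$. ∎

### 5.3. Proof of Proposition 2.3

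(a) The paths $W_\delta$ are bounded in $\mathscr W$, and $\xi_{W_\delta}(\delta)\to b$. By (2.2), $G_\delta(y,W_\delta)\to b$ in $H^\sigma$, uniformly on balls. Formula (2.4) gives the convergence of the energy gain.

(b) Put $b=B(\zeta,\zeta)$. Let $y\in\mathbb B_R$, and let $n\le\infty$ be at least twice the degree of $\zeta$. We seek the solution starting from $y+\lambda\zeta$ in the form $\lambda\zeta+U_tv(t)$. On $[0,\delta]$, this means
$$v=y+f+\mathcal B_n(v,v)+2\lambda\mathcal B_n(U_{-t}\zeta,v)-\gamma\int_0^t\Pi v,$$
where
$$f(t)=\int_0^tU_{-s}\big(\lambda^2b+\lambda(A-\gamma\Pi)\zeta\big)ds=\frac t\delta\,b+O(\delta^{1/2}).$$
By (5.1), $f$ and $U_{-t}\zeta$ are bounded in $S([0,\delta])$. By Lemma 5.2(2), the operator $v\mapsto\lambda\mathcal B_n(U_{-t}\zeta,v)$ has norm $O(\delta^{0.05})$. The contraction principle therefore gives, for small $\delta$, a solution with
$$\|v-y-f\|_{S([0,\delta])}\le C(R,\zeta)\delta^{0.01}.\tag{5.7}$$
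For $n=\infty$, this proves admissibility and the convergence of the states.

For the energy gain, take $n<\infty$ and $z=P_nU_tv$. Using $2\langle B(\zeta,z),z\rangle=-\langle B(z,z),\zeta\rangle$, we have
$$\frac12\frac d{dt}\|z\|^2=\frac1\delta\langle b,z\rangle-\lambda\langle B(z,z),\zeta\rangle+\lambda\langle(A-\gamma\Pi)\zeta,z\rangle-\gamma\|\Pi z\|^2.$$
Integrate over $[0,\delta]$. By (5.7), the first term contributes $\langle y,b\rangle+\frac12\|b\|^2+O(\delta^{0.01})$. By Lemma 5.2(3), the second contributes $O(\delta^{0.05})$. The last two contribute $O(\delta^{1/2})$.

Thus the Galerkin energy gain is $q_b(y)+O(\delta^{0.01})$, uniformly in $n$ and in $y\in\mathbb B_R$. By Proposition 2.2 and (2.4), it converges to $Q_{g^\delta}(y)$ as $n\to\infty$. ∎

### 5.4. Proof of Proposition 2.4

Both weights satisfy $a(k)+|ka'(k)|\le Cw(k)$ for almost every real $|k|\ge1$. Moreover, $w(2k)\le Cw(k)$. We take $N>2\max I$, so that $\mathcal V_a$ does not depend on $\Pi u$.

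**The modified energy.** In the sums below, the indices are nonzero and add up to zero. Put $\Omega_p=\sum_{i\le p}\omega(k_i)$, and define
$$\mathcal V^{(3)}=\sum\alpha_3\,u_{k_1}u_{k_2}u_{k_3},\qquad \alpha_3=\frac{c_0}{6\Omega_3}\sum_{i=1}^3k_ia(k_i).$$
Symmetrization gives $D\mathcal V_a\cdot P_nB(u,u)=D\mathcal V^{(3)}\cdot Au$.

If $K=\max|k_i|\le N$, then $\alpha_3=0$. In general, the mean value theorem applied to the two largest indices gives $|\sum k_ia(k_i)|\le Cw(K)\min|k_i|$. By (5.2),
$$|\alpha_3|\le Cw(K)K^{-4}\mathbf 1_{K>N}.\tag{5.8}$$

Next, $D\mathcal V^{(3)}\cdot P_nB(u,u)=i\sum M_4\,u_{k_1}u_{k_2}u_{k_3}u_{k_4}$, where
$$M_4=-\tfrac{3c_0}2(k_3+k_4)\,\alpha_3(k_1,k_2,k_3+k_4)\,\mathbf 1_{0<|k_3+k_4|\le n}.$$
We have the factorization
$$\Omega_4=-(k_1+k_2)(k_1+k_3)(k_2+k_3)\Big(\tfrac52\sum k_i^2+3\Big).\tag{5.9}$$
Where $\Omega_4=0$, the monomial has the form $|u_k|^2|u_l|^2$. It is unchanged when all indices change sign, whereas $M_4$ is odd. Hence the resonant terms cancel. Define
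$$\mathcal V^{(4)}=\sum_{\Omega_4\ne0}\frac{M_4}{\Omega_4}\,u_{k_1}u_{k_2}u_{k_3}u_{k_4},\qquad \widetilde{\mathcal V}=\mathcal V_a-\mathcal V^{(3)}+\mathcal V^{(4)}.$$
These functions are real, and
$$D\widetilde{\mathcal V}\cdot\big(Au+P_nB(u,u)\big)=D\mathcal V^{(4)}\cdot P_nB(u,u).\tag{5.10}$$

**Estimates when $\mathcal N(u)\le\Lambda$.** Let $K$ now range over $N,2N,4N,\dots$. Since $\tilde w$ is nondecreasing,
$$\min(w(k),w(K))\le(K/N)^{1+2\kappa}\tilde w(k).$$
Hence
$$\sum_k\min(w(k),w(K))|u_k|^2\le K^{1+2\kappa},\qquad\|u\|^2\le N^{1+2\kappa}.\tag{5.11}$$
In the convolution defining $B(u,u)_k$, one of the two frequencies has modulus at least $|k|/2$. So, for $|k|\le K$,
$$|B(u,u)_k|\le CKN^{1+2\kappa},\qquad w(k)^{1/2}|B(u,u)_k|\le CK\cdot K^{1/2+\kappa}N^{1/2+\kappa}.\tag{5.12}$$

Split each sum into the blocks $K/2<\max|k_i|\le K$. In a block, the two largest frequencies are comparable to $K$. The factor $w(K)$ can therefore be absorbed by giving each of them the weight $w^{1/2}$.

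For $\mathcal V^{(3)}$, put the remaining factor in $\ell^1$. By (5.8) and (5.11), for any unit vector $e\in\mathcal H(I)$,
$$|\mathcal V^{(3)}|\le C\sum_KK^{-3+2\kappa}K^{1/2}N^{1/2+\kappa}\le CN^{-2+3\kappa},\qquad|\partial_e\mathcal V^{(3)}|\le CN^{-3+2\kappa}.\tag{5.13}$$
Also $\partial_e^2\mathcal V^{(3)}=0$, because $N>2\max I$.

For $\mathcal V^{(4)}$, (5.8) gives $|M_4|\le CN^{-3}w(K)$ on a block, and $M_4=0$ if $\max|k_i|\le N/2$. The squares of the three linear factors in (5.9) add up to $\sum k_i^2$. So one of these factors has modulus at least $cK$. If the other two equal $p$ and $q$, then $|\Omega_4|\ge cK^3|pq|$, with $0<|p|,|q|\le2K$.

For fixed $p$ and $q$, one summation variable remains, and each $k_i$ is plus or minus this variable, up to a constant. Hölder's inequality therefore gives, for nonnegative sequences,
$$\sum_{\text{block},\ \Omega_4\ne0}\frac{f_1(k_1)f_2(k_2)f_3(k_3)f_4(k_4)}{|\Omega_4|}\le\frac{C\log^2K}{K^3}\|f_1\|_{\ell^\infty}\|f_2\|_{\ell^2}\|f_3\|_{\ell^2}\|f_4\|_{\ell^2}.$$
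The norms are taken over $|k|\le K$, and any one of the four factors may be the one in $\ell^\infty$.

The vectors $\Pi u$ and $e$ also satisfy (5.11). Hence each of $\mathcal V^{(4)}$, $D\mathcal V^{(4)}\cdot\Pi u$, $\partial_e\mathcal V^{(4)}$ and $\partial_e^2\mathcal V^{(4)}$ is bounded in modulus by
$$C\sum_KN^{-3}\,\frac{\log^2K}{K^3}\,K^{1+2\kappa}N^{1+2\kappa}\le CN^{-4+4\kappa}\log^2N.\tag{5.14}$$
By (5.12), replacing one factor $u$ with $P_nB(u,u)$, measured in $\ell^\infty$, costs an additional $CKN^{1/2+\kappa}$. Thus
$$|D\mathcal V^{(4)}\cdot P_nB(u,u)|\le CN^{-3/2+3\kappa}\sum_KK^{-1+2\kappa}\log^2K\le CN^{-5/2+5\kappa}\log^2N.\tag{5.15}$$

**Conclusion.** There is nothing to prove on $\{\tau=0\}$. Otherwise, apply Itô's formula to $\widetilde{\mathcal V}(u)$ up to time $\tau\wedge T$. By (5.10) and (5.13)–(5.15), the total drift is at most
$$CTN^{-5/2+5\kappa}\log^2N=CN^{1-\kappa}\log^2N=o(N).$$
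The quadratic variation is at most $CTN^{-6+4\kappa}\le N^{-2}$, and $|\widetilde{\mathcal V}-\mathcal V_a|\le1$. By the exponential martingale inequality, the martingale part exceeds $N/2$ in modulus with probability at most $2e^{-N^4/8}$. This proves the proposition. ∎
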